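# Why Does a Small Covering Number Make a POMDP Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Lee, and Rong proved that the optimal value of a discounted partially observable Markov decision process (POMDP) can be approximated in time polynomial in the covering number of its reachable belief space. Their proof tracks the error through the levels of a search tree. We give a self-contained proof that uses no tree and no error recurrence. A greedy pass builds one finite graph of beliefs. The true values and the computed values both nearly satisfy the Bellman equation of this graph, so one triangle inequality shows that they are close. The covering radius is exactly the original one, and the time bound improves from $O(N^2h)$ to $O(N^2+Nh)$, where $N$ is the covering number and $h$ is the effective horizon. The same inequality gives a deterministic version of their randomized result on computing policies.

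## 1 Introduction

Planning in POMDPs is hard in the worst case [11], yet many large instances yield quickly to algorithms that examine only a few beliefs. Hsu, Lee, and Rong [7] explained this through the *covering number* of the space $\mathcal R(b_0)$ of beliefs reachable from an initial belief $b_0$. Their main result [7, Theorem 1] approximates the optimal value at $b_0$ in time $O(N^2h)$.

A tempting proof would run value iteration on a cover of $\mathcal R(b_0)$. However, the algorithm is not given a cover, and the authors of [7] remark that they know no efficient way to find one. They instead search the belief tree recursively and store a separate set of beliefs at each level. They then relate the errors at expanded and unexpanded nodes and solve the resulting recurrence.

The proof below rests on the observation that value iteration does not need a cover. It needs only a set that is *nearly closed*: it contains $b_0$, and every successor of a member is within $\delta$ of a member. To see the difference, take two states, one action, and one observation. Let the first state move to the second, which is absorbing, with probability $0<q<\delta/2$. The single belief $b_0=(1,0)$ forms a nearly closed set, although the reachable beliefs drift all the way toward $(0,1)$.

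Near closure is a local condition, so it can be enforced greedily. The covering number serves only to show that the greedy procedure stops early. This proves the theorem (Section 4). As a by-product, it also gives a good policy without the sampling used in [7, Theorem 2] (Section 5).

## 2 Related Works

The analysis in [7] adapts that of sparse sampling [9]. Zhang, Hsu, and Lee [14] extend it to heuristic search, and Grover and Dimitrakakis [4] let the resolution depend on the depth. Both retain the search tree.

The ingredients of our proof are known separately. The closest construction is that of You et al. [13], who merge nearby beliefs across depths by the same search-or-insert rule and obtain a finite-state controller. They use it inside a Monte Carlo planner whose stopping rule has no guarantee relative to the optimal value. Zhang, Littman, and Chen [15] collect beliefs by breadth-first search to estimate covering numbers. Bounding the number of newly discovered points by a covering number is also familiar from exploration in metric spaces [8].

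The contraction estimate is classical in dynamic programming [2, 12], and related estimates are standard for a prescribed grid or aggregation of beliefs [3, 10]. Theorem 5 of [7] has a running time of the same form as ours, but requires an oracle to supply a cover of an optimal reachable space. The passage from a controller to a look-ahead policy in Section 5 follows Hansen [5] and Hauskrecht [6].

The contribution here is to combine the greedy construction with the contraction estimate, which gives the full theorem with no analysis by levels. None of these works is invoked in the proofs.

## 3 Preliminaries

Let $S$, $A$, and $O$ be finite sets of states, actions, and observations. Action $a$ in state $s$ earns $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$, after which $o$ is observed with probability $Z(s',a,o)$. Rewards satisfy $|R(s,a)|\le R_{\max}$ and are discounted by $\gamma\in(0,1)$. Put $L=R_{\max}/(1-\gamma)$.

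A *belief* $b$ is a distribution on $S$. Its expected reward is $r(b,a)=\sum_s b(s)R(s,a)$. The observation probability $p(o|b,a)$ and the successor belief $\tau(b,a,o)$ are given by Bayes' rule:

$$p(o|b,a)\,\tau(b,a,o)(s')=Z(s',a,o)\sum_s T(s,a,s')\,b(s).$$

When $p(o|b,a)=0$, we set $\tau(b,a,o)=b$. The reachable space $\mathcal R(b_0)$ is the smallest set that contains $b_0$ and is closed under $\tau$.

A *policy* $\pi$ chooses actions from past observations. Thus it consists of a first action $a$ and an arbitrary continuation policy $\pi_o$ for each observation $o$. Let $\alpha_\pi(s)\in[-L,L]$ be its expected discounted reward from state $s$. The optimal value is $V^*(b)=\sup_\pi b\cdot\alpha_\pi$. For a function $V$ on beliefs, write

$$(HV)(b)=\max_a\Big\{r(b,a)+\gamma\sum_o p(o|b,a)\,V(\tau(b,a,o))\Big\}.$$

We need two standard facts [1, 7], which we prove for completeness.

**Lemma 1** *We have $V^*=HV^*$, and $|V^*(b)-V^*(b')|\le L\|b-b'\|_1$ for all beliefs $b,b'$.*

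**Proof.** Conditioning on the first observation gives

$$b\cdot\alpha_\pi=r(b,a)+\gamma\sum_o p(o|b,a)\;\tau(b,a,o)\cdot\alpha_{\pi_o}.\tag{1}$$

Since $a$ and the $\pi_o$ can be chosen independently, taking suprema gives $V^*=HV^*$. Each map $b\mapsto b\cdot\alpha_\pi$ is $L$-Lipschitz because $\|\alpha_\pi\|_\infty\le L$, and hence so is their supremum. $\square$

As in [7], running times count arithmetic operations and treat $|S|$, $|A|$, and $|O|$ as constants unless they are displayed.

## 4 The Covering Number and the Optimal Value

**Definition 1** The *covering number* $\mathcal C(\rho)$ is the least number of open $\ell_1$-balls of radius $\rho$ whose union contains $\mathcal R(b_0)$. The centers need not be reachable.

If the allowed error $\epsilon$ is at least $L$, then $0$ is a valid approximation. We therefore assume $0<\epsilon<L$.

**Theorem 1** *For any belief $b_0$, let*

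$$N=\mathcal C\!\left(\frac{(1-\gamma)^2\epsilon}{4\gamma R_{\max}}\right),\qquad h=\left\lceil\log_\gamma\frac{(1-\gamma)\epsilon}{2R_{\max}}\right\rceil .$$

*A deterministic algorithm computes $V^*(b_0)$ to within $\epsilon$ in time $O(N^2+Nh)$, and in particular in time $O(N^2h)$.*

**Proof.** Put $\eta=(1-\gamma)\epsilon/2$ and $\delta=\eta/(\gamma L)$, so that $N=\mathcal C(\delta/2)$ and $\gamma^hR_{\max}\le\eta$.

We first describe the algorithm. Start a list $P$ with $b_0$, and process each entry $c$ once, in order. For every $a$ and $o$, look for an entry at distance less than $\delta$ from $\tau(c,a,o)$. If there is none, append $\tau(c,a,o)$. Let $n(c,a,o)$ be the entry found or appended. The entries are reachable and pairwise at least $\delta$ apart, so an open ball of radius $\delta/2$ contains at most one of them. Hence the procedure stops with $|P|\le N$.

For $w\in\mathbb R^P$, define $Fw$ by replacing $\tau$ with $n$ in the formula for $H$:

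$$(Fw)(c)=\max_a\Big\{r(c,a)+\gamma\sum_o p(o|c,a)\,w(n(c,a,o))\Big\}.$$

The algorithm computes $v=F^h0$ and returns $v(b_0)$.

Next we bound the error. Write $\|\cdot\|$ for the maximum norm over $P$. A maximum or an average changes by no more than the largest change in its arguments, so $\|Fw-Fw'\|\le\gamma\|w-w'\|$. Also, by Lemma 1, replacing $\tau$ with $n$ changes each successor value in the equation $V^*=HV^*$ by at most $L\delta$. Thus both $V^*$ and $v$ are nearly fixed by $F$:

$$\|V^*-FV^*\|\le\gamma L\delta=\eta,\qquad \|Fv-v\|\le\gamma^h\|F0-0\|\le\gamma^hR_{\max}\le\eta .$$

The triangle inequality now gives

$$\|V^*-v\|\le\eta+\|FV^*-Fv\|+\eta\le2\eta+\gamma\|V^*-v\|,\tag{2}$$

that is, $\|V^*-v\|\le2\eta/(1-\gamma)=\epsilon$.

Finally, building $P$ takes $O(N)$ scans of a list of length at most $N$, and each of the $h$ applications of $F$ takes $O(N)$ time. $\square$

The algorithm is given neither a cover nor the number $N$. Nor do the constants conceal any large dependence on the model. If $r$, $p$, and $n$ are stored while the list is built, the full cost is

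$$O\big(|A||O|\,N\,(|S|^2+|S|N+h)\big),$$

compared with $O\big(|A||O|\,N\,(|S|^2+|S|N)\,h\big)$ in [7].

The levels in [7] arise because values are assigned during the search. The accuracy of a stored value then depends on its depth, so each depth gets its own table and its own error bounds. Here the graph is complete before any value is computed. There is a single table and a single error, which bounds itself in (2).

## 5 From Values to Policies

The proof of the main theorem is complete. We now reuse (2) to obtain a policy.

**Theorem 2** *With $N$ and $h$ as in Theorem 1, a deterministic algorithm computes the following in time $O(N^2+Nh)$:*

*(a) a finite-state controller with at most $N$ nodes whose value at $b_0$ is at least $V^*(b_0)-2\epsilon$, and which acts in constant time per step;*

*(b) a value function whose one-step look-ahead policy has value at least $V^*(b_0)-3\epsilon$ at $b_0$, and acts in time $O(N)$ per step.*

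**Proof.** (a) Let $a_c$ attain the maximum in $(Fv)(c)$. At node $c\in P$, the controller plays $a_c$, observes $o$, and moves to $c_o=n(c,a_c,o)$. Let $\alpha_c$ be the vector of this policy started at node $c$, and put $u(c)=c\cdot\alpha_c$.

Let $G$ be the operator $F$ with the action at each $c$ fixed to $a_c$. It is a $\gamma$-contraction, and $\|Gv-v\|=\|Fv-v\|\le\eta$. By (1),

$$|u(c)-(Gu)(c)|=\gamma\Big|\sum_o p(o|c,a_c)\,\big(\tau(c,a_c,o)-c_o\big)\cdot\alpha_{c_o}\Big|\le\gamma\delta L=\eta .$$

So (2) holds with $u$ and $G$ in place of $V^*$ and $F$. Hence $u(b_0)\ge v(b_0)-\epsilon\ge V^*(b_0)-2\epsilon$.

(b) Evaluate the controller from below, by setting $\beta^0_c(s)=-L$ and

$$\beta^{k+1}_c(s)=R(s,a_c)+\gamma\sum_{s',o}T(s,a_c,s')\,Z(s',a_c,o)\,\beta^k_{c_o}(s').$$

This update is a monotone $\gamma$-contraction with fixed point $(\alpha_c)_{c\in P}$. Since $\beta^1_c(s)\ge-R_{\max}-\gamma L=-L$, the iterates are nondecreasing. Moreover, $\|\beta^h_c-\alpha_c\|_\infty\le2L\gamma^h\le\epsilon$.

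Define $W(b)=\max_c b\cdot\beta^h_c$. Its vectors take $O(Nh)$ time to compute, and a look-ahead step takes $O(N)$ time. For every belief $b$ and node $c$,

$$b\cdot\beta^h_c\le b\cdot\beta^{h+1}_c=r(b,a_c)+\gamma\sum_o p(o|b,a_c)\,\tau(b,a_c,o)\cdot\beta^h_{c_o}\le(HW)(b).$$

Thus $W\le HW$. At belief $b_t$, the look-ahead policy plays an action $a_t$ attaining $(HW)(b_t)$, so

$$W(b_t)\le r(b_t,a_t)+\gamma\,\mathrm E[W(b_{t+1})\mid b_t].$$

Take expectations, multiply by $\gamma^t$, and sum over $t$. Since $W$ is bounded, the sum telescopes, and the value of the policy is at least $W(b_0)\ge u(b_0)-\epsilon\ge V^*(b_0)-3\epsilon$. $\square$

Applying (b) with $\epsilon/3$ recovers Theorem 2 of [7] with zero failure probability. It also enlarges the covering radius in that result from $(1-\gamma)^3\epsilon/(16\gamma R_{\max})$ to $(1-\gamma)^2\epsilon/(12\gamma R_{\max})$, which can only lower the covering number.

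## 6 Conclusion

A small covering number makes planning easy because it forces a greedy search to close up after few beliefs. On the resulting graph, the optimal value function is nearly a fixed point of a contraction that is cheap to iterate. These two facts prove the theorem of Hsu, Lee, and Rong at its original covering radius, and they also yield a near-optimal policy.
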